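\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\MR}{\mathrm{MR}}
\newcommand{\MN}{\mathrm{MN}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rP}{\mathrm{P}}

\begin{document}

\begin{center}
{\bf\LARGE Tight Bounds for Revealed versus Hidden Lotteries\\[4pt] in School Choice}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A school district that breaks ties by lottery must decide whether students see their lottery numbers before they apply. Naghizadeh and Wang recently studied this decision for $n$ students with heterogeneous preferences, each applying to one of $n$ schools. They showed that hiding the lottery raises the match rate by a factor of at most $O(\log n)$, and that revealing it raises social welfare by a factor of at most $O(\log^2 n)$. Their lower bounds were constants, and they conjectured that the logarithms may come only from the analysis. We determine the order of both ratios. For the match rate the conjecture is correct: the best-case ratio is below $2.18$ for every $n$, and above $1.2$ for large $n$. For social welfare one logarithm is necessary: the best-case ratio is $(1+o(1))\ln n$. We also obtain tight bounds when students learn only an interval containing their lottery number. The best-case welfare gain then doubles to $(2+o(1))\ln n$, while the match rate can fall by a factor of $\Theta(\sqrt n)$. All bounds hold regardless of equilibrium selection.
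\end{abstract}

\section{Introduction}

Many school districts ration oversubscribed seats by a random priority order. When students can apply to only a few schools, their position in this order affects where they should apply. Disclosing it, as New York City has done since 2022~\cite{AP,NW}, therefore changes the matching itself.

Naghizadeh and Wang~\cite{NW} quantify this change in a Bayesian game with $n$ students, $n$ unit-capacity schools, and one application per student. Their main comparison theorems~\cite[Theorems 2 and 3]{NW} bound the largest factor by which either the revealed lottery (R) or the hidden lottery (H) can outperform the other, in match rate ($\MR$) and in social welfare ($\SW$). Under heterogeneous preference rankings they settle two of the four ratios, showing $\MR^*_{\rR/\rH}=n$ and $\SW^*_{\rH/\rR}=\Theta(\sqrt n)$. For the other two they give constant lower bounds and polylogarithmic upper bounds. They pose the gaps as an open problem and conjecture that the logarithms may be artifacts.

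In this work we close both gaps up to constant factors, and for social welfare we find the leading constant. We also treat the partial information lottery (P), under which a student learns which interval contains their number.

\begin{center}
\begin{tabular}{lccc}
\toprule
Ratio & Lower bound in~\cite{NW} & Upper bound in~\cite{NW} & This work\\
\midrule
$\MR^*_{\rH/\rR}$ & $1.038$ (large $n$) & $O(\log n)$ & between $1.2$ (large $n$) and $2.18$\\
$\SW^*_{\rR/\rH}$ & $2-1/n$ & $O(\log^2 n)$ & $(1+o(1))\ln n$\\
$\MR^*_{\rH/\rP}$ & -- & -- & $\Theta(\sqrt n)$\\
$\SW^*_{\rP/\rH}$ & -- & -- & $(2+o(1))\ln n$\\
\bottomrule
\end{tabular}
\end{center}

In more detail, we prove the following.
\begin{itemize}
\item Under the revealed lottery, a student with lottery number $r$ obtains at most $1+(n-1)/r$ times the expected utility of their type under the hidden lottery (Theorem~\ref{thm:point}).
\item Revealing the lottery preserves at least a fraction $1-\cos 1\approx 0.46$ of the expected matches (Theorem~\ref{thm:MR}).
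\item Revealing the lottery multiplies social welfare by at most $\ln n+2$, and this is asymptotically attained (Theorem~\ref{thm:SW}).
\item Partial information has twice the best-case welfare gain of full information, but has no constant-factor guarantee for the match rate (Theorem~\ref{thm:partial}).
\end{itemize}
The lower bounds share a mechanism. Informed students with good lottery numbers crowd into the most popular schools, which keeps slightly less popular schools empty for later students. This can happen at every scale of popularity at once, and each scale contributes equally to the welfare gain.

For policy, the results separate full from coarse disclosure. The damage that full disclosure can do to the match rate is bounded independently of market size. Coarse disclosure, although it looks like a compromise, can be far worse than either extreme. These are statements about extremal economies, and they do not predict the size of the effect in a particular district.

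\section{Related work}

\paragraph{School choice.}
The closest work is~\cite{NW}, from which we take the model and the questions. We also use three of its ideas: tracking the ratio of a school's admission probabilities under two policies, comparing flows into the schools where this ratio is large~\cite[Lemma 4]{NW}, and creating congestion by mixing selective and flexible students. Earlier, Huang and Zhang~\cite{HZ} showed that the revealed lottery matches everyone when all students rank the schools identically.

\paragraph{Information-based interventions.}
Examples in~\cite{NW} show that the three policies can be ranked in any order under either metric. Theorem~\ref{thm:partial} measures how far partial information can depart from the hidden lottery. Artemov and Pan~\cite{AP} also find that coarse disclosure of priorities can give higher welfare than full disclosure. Their effect operates through costly learning about one's own preferences, which is absent here.

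\paragraph{Cup games.}
To prove Theorem~\ref{thm:point}, we control the largest entry of a vector by maintaining, for every $i$, a bound on the average of its $i$ largest entries. This style of induction comes from the analysis of cup games; see Dietz and Sleator~\cite{DS} and Kuszmaul and Westover~\cite{KW}. Our dynamics and invariant are different, and we use no result from that literature.

\section{Problem formulation}

We follow~\cite{NW}. There are $n\ge2$ students and $n$ schools with one seat each. Each student independently draws a private type $t$ from a finite set, with prior $p_t>0$. Type $t$ values school $j$ at $v_{tj}>0$, where $\sum_jv_{tj}=1$, and values being unmatched at $0$. The prior and the valuations form an \emph{economy} and are commonly known. The lottery numbers $1,\dots,n$ are assigned uniformly at random. Each student applies to one school, and each school admits its applicant with the smallest number.

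An information policy partitions $[n]$ into consecutive intervals, called blocks, of sizes $b_1,\dots,b_K$. Before applying, each student learns which block contains their number. We write $N_k=b_1+\dots+b_k$ and $N_0=0$. The hidden lottery has $K=1$, the revealed lottery has $K=n$, and a partial information lottery may use any such partition.

\subsection{Equilibrium strategies}

In a symmetric profile, a type-$t$ student in block $k$ applies to school $j$ with probability $\pi_{tkj}$. The \emph{flow} from block $k$ to school $j$ is $q_{kj}=\sum_tp_t\pi_{tkj}$. Define
\[
f_b(q)=\frac1b\sum_{i=0}^{b-1}(1-q)^i,\qquad
\beta_{kj}=\prod_{l<k}(1-q_{lj})^{b_l},\qquad
\alpha_{kj}=\beta_{kj}\,f_{b_k}(q_{kj}).
\]
Here $\beta_{kj}$ is the probability that school $j$ is empty when block $k$ is reached, and $\alpha_{kj}$ is its \emph{admission probability} for a student in that block. The profile is an \emph{equilibrium} if $\pi_{tkj}>0$ only when $j$ attains $u_{tk}:=\max_jv_{tj}\alpha_{kj}$. Under the hidden lottery we drop the block index and write $q_j$, $\alpha_j=f_n(q_j)$ and $u_t$.

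\subsection{Matching outcomes under information policies}

The expected number of matches, the match rate and the social welfare at an equilibrium are
\[
\MN=\sum_j(1-\beta_{K+1,j}),\qquad \MR=\frac{\MN}{n},\qquad \SW=\sum_kb_k\sum_tp_tu_{tk}.
\]
A superscript indicates the policy. We use two facts from~\cite[Lemma 1 and Theorem 1]{NW}: an equilibrium exists under every policy, and all equilibria under the hidden lottery have the same match rate and the same social welfare.

For policies I and J, let $\MR^*_{\mathrm I/\mathrm J}$ be the supremum of $\MR^{(\mathrm I)}/\MR^{(\mathrm J)}$ over economies of size $n$, and define $\SW^*_{\mathrm I/\mathrm J}$ in the same way. When one of the policies is P, the supremum is also over partitions. In~\cite{NW}, multiple equilibria are handled by an infimum over tie-breaking rules. The convention does not matter here, because our upper bounds hold at all equilibria, and our lower bounds hold at all equilibria of the economies we construct.

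\subsection{Illustrative example}

\begin{example}\label{ex:one}
Fix $r\in[n]$. A single type values each of schools $1,\dots,r$ at $v$ and every other school at $v/(2n)$. Under the hidden lottery, it is an equilibrium to choose uniformly among the first $r$ schools, which gives utility $vf_n(1/r)\le vr/n$. Under the revealed lottery, it is an equilibrium for lottery number $i$ to apply to school $i$. Lottery number $r$ then has utility $v$, a gain by a factor of at least $n/r$.
\end{example}

This economy is tuned to one value of $r$, and students with later numbers get almost nothing. The question for social welfare is whether a single economy can deliver a gain close to $n/r$ over a wide range of $r$, to a type that accounts for most of the welfare.

\section{Theoretical results}

We first bound the gain of an individual student (Section~\ref{sec:point}). We then compare the revealed and hidden lotteries (Section~\ref{sec:RH}) and turn to partial information (Section~\ref{sec:P}). Preference rankings are arbitrary throughout.

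\subsection{Comparison of admission probabilities}\label{sec:point}

\begin{theorem}\label{thm:point}
Consider any economy, any hidden equilibrium, and any equilibrium under any partition. For every block $k$, school $j$ and type $t$,
\[
\max\left\{\frac{\alpha_{kj}}{\alpha_j},\ \frac{u_{tk}}{u_t}\right\}\le 1+\frac{2(n-1)}{N_k+k}.
\]
In particular, under the revealed lottery, the bound for lottery number $r$ is $1+(n-1)/r$.
\end{theorem}

Appendix~\ref{app:point} contains the proof. By Example~\ref{ex:one}, the bound for the revealed lottery is within an additive $1$ of optimal for every $r$.

The intuition is that a school with a large ratio $\alpha_{kj}/\alpha_j$ must have a large hidden flow. The schools with the largest ratios jointly attract at least their hidden flow, so their ratios decline quickly. The difficulty is that the flow can concentrate on some of these schools and leave others untouched. We therefore maintain a bound for every set of schools at once.

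\subsection{Comparison of revealed versus hidden lotteries}\label{sec:RH}

\subsubsection{Ratio of match rate}

\begin{theorem}\label{thm:MR}
The match rate ratio satisfies the following bounds.
\begin{enumerate}[label=(\alph*)]
\item For every $n\ge2$, we have $\displaystyle \MR^*_{\rH/\rR}\le\frac1{1-\cos1}<2.18$.
\item We have $\displaystyle\liminf_{n\to\infty}\MR^*_{\rH/\rR}>1.2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:MR} contains the proof. The logarithm in~\cite{NW} arises because a popular school can absorb a total flow of order $\log n$ before it stops being attractive. However, it can do so only at the best lottery numbers. We discount those numbers by giving the equilibrium condition at number $r$ the weight $\sin(r/n)$, after which the comparison can be made school by school. For part (b), students who would use uncongested schools under the hidden lottery are diverted to two tiers of congested schools in succession.

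\subsubsection{Ratio of social welfare}

\begin{theorem}\label{thm:SW}
The social welfare ratio satisfies
\[
\ln n-O\big(\sqrt{\ln n}\,\ln\ln n\big)\ \le\ \SW^*_{\rR/\rH}\ \le\ \ln n+2 .
\]
\end{theorem}

Appendix~\ref{app:SW} contains the proof. The upper bound averages Theorem~\ref{thm:point} over lottery numbers. The lower bound uses \emph{cascades}, which are sequences of school tiers with slowly decreasing congestion and rapidly decreasing size. Under the revealed lottery, students work through the tiers in order. As a result, a final tier with hidden admission probability about $r/n$ receives no application up to lottery number $r$. We build one cascade for each $r$ in a geometric grid, and add a small class of students who value schools in all of them. Almost all other students spread their valuations thinly, so this class accounts for nearly all of the hidden welfare.

\subsection{Partial information lottery}\label{sec:P}

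\begin{theorem}\label{thm:partial}
Partial information lotteries satisfy the following bounds.
\begin{enumerate}[label=(\alph*)]
\item For social welfare,
\[
2\ln n-O\big(\sqrt{\ln n}\,\ln\ln n\big)\ \le\ \SW^*_{\rP/\rH}\ \le\ 2\ln(n+1)+1 .
\]
Moreover, a partition with $K$ blocks always has $\SW^{(\rP)}\le(2K+1)\,\SW^{(\rH)}$.
\item For the match rate and every $n\ge5$,
\[
\frac{\sqrt n-2}{4}\ \le\ \MR^*_{\rH/\rP}\ \le\ \sqrt{12n}+6 .
\]
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:SW} and part (b) in Appendix~\ref{app:PMR}. The factor $2$ appears because a student competes on average with only half of their block, so each tier of a cascade stays attractive twice as long. The lower bound in (b) needs only two blocks: students are told whether they are among the last $2\lfloor\sqrt n\rfloor$. Those who are not become just optimistic enough to apply to a single popular school. By Theorem~\ref{thm:MR}(a), the match rate in that economy is lower than under \emph{both} the hidden and the revealed lottery by a factor of $\Omega(\sqrt n)$.

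\section{Conclusion and discussion}

Together with~\cite{NW}, these results determine the order of all four ratios between the revealed and hidden lotteries under heterogeneous preference rankings. Of the logarithms left open there, the one for the match rate can be removed, and exactly one of the two for social welfare remains. Coarse disclosure enlarges both the best-case gain in welfare and the worst-case loss in matches.

\paragraph{Open problems.}
We have not determined the asymptotic value of $\MR^*_{\rH/\rR}$ within $(1.2,\,2.18)$, or the second-order term of $\SW^*_{\rR/\rH}$. The welfare construction needs very large $n$ and many types, and it would be useful to know the ratio when there are few types. Longer preference lists and larger capacities also remain open.

\begin{thebibliography}{9}
\bibitem{AP} G.~Artemov and S.~Pan. Priority transparency, admission chances, and information acquisition in school choice. arXiv:2608.20698, 2026.
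\bibitem{DS} P.~Dietz and D.~Sleator. Two algorithms for maintaining order in a list. In \emph{Proceedings of STOC}, 1987.
\bibitem{HZ} Huang and Zhang, 2025. Reference 23 of~\cite{NW}; the result is quoted as reported there.
\bibitem{KW} W.~Kuszmaul and A.~Westover. The variable-processor cup game. arXiv:2012.00127, 2020.
\bibitem{NW} P.~Naghizadeh and J.~Wang. The double-edged sword of information: Revealed versus hidden lotteries in school choice. arXiv:2609.34074, September 2026, revised November 2026.
\end{thebibliography}

\appendix

\section{Notation and preliminaries}

Given a hidden equilibrium and an equilibrium under some partition, write
\[
\rho_{kj}=\frac{\alpha_{kj}}{\alpha_j},\qquad \lambda_j=nq_j,\qquad H_j=1-(1-q_j)^n,\qquad X_j=1-\beta_{K+1,j}.
\]
Thus $H_j$ and $X_j$ are the probabilities that school $j$ is filled under the two policies. The identity $bqf_b(q)=1-(1-q)^b$ gives $H_j=\lambda_j\alpha_j\le\lambda_j$, and also $f_b(q)\le1/(bq)$.

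\begin{lemma}\label{lem:f}
Let $b\ge1$, $h=(b-1)/2$ and $q\in[0,1]$. Then
\begin{enumerate}[label=(\alph*)]
\item $f_b(q)\ge\max\big\{(1-q)^{b-1},\ 1-hq,\ 1/(1+(b-1)q)\big\}$;
\item $f_b(q)\le1-\frac hb\big(1-(1-q)^b\big)$, or equivalently $f_b(q)\le1/(1+hq)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:f}.}
Each term $(1-q)^i$ in the average $f_b(q)$ is at least $(1-q)^{b-1}$ and at least $1-iq$. The third bound in (a) is Jensen's inequality for $f_b(q)=\mathbb E[1/(1+Z)]$, where $Z\sim\mathrm{Binom}(b-1,q)$. For (b), convexity in $i$ gives $(1-q)^i\le1-\frac ib(1-(1-q)^b)$, and we average over $i$. The right side of the resulting bound equals $1-hqf_b(q)$. \qed

\medskip
In particular,
\begin{equation}\label{eq:basic}
\frac1{\alpha_j}\le1+(n-1)q_j,\qquad\qquad \beta_{k+1,j}\le\alpha_{kj}(1-q_{kj})\le\alpha_{kj}\le\beta_{kj}.
\end{equation}

\subsection{Connection between informed and hidden equilibria}

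Part (a) of the next lemma is the argument of~\cite[Lemma 4]{NW}, applied to a block.

\begin{lemma}\label{lem:order}
Fix a block $k$.
\begin{enumerate}[label=(\alph*)]
\item For every $c$, the set $J=\{j:\rho_{kj}\ge c\}$ satisfies $\sum_{j\in J}q_{kj}\ge\sum_{j\in J}q_j$.
\item The schools can be indexed so that $\rho_{k1}\ge\dots\ge\rho_{kn}$ and, for every $i\in[n]$ and all $w_1\ge\dots\ge w_i\ge0$,
\[
\sum_{j\le i}w_jq_{kj}\ge\sum_{j\le i}w_jq_j .
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:order}.}
Suppose type $t$ uses school $\ell$ in the hidden equilibrium and school $j$ in block $k$. The two best-response conditions give
\[
v_{tj}\alpha_j\rho_{kj}\ge v_{t\ell}\alpha_\ell\rho_{k\ell}\ge v_{tj}\alpha_j\rho_{k\ell},
\]
so $\rho_{kj}\ge\rho_{k\ell}$. A type that uses $J$ with positive probability in the hidden equilibrium therefore uses $J$ with probability one in block $k$. Averaging over types proves (a).

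For (b), sort the schools by decreasing $\rho_{kj}$, and break ties by decreasing $q_{kj}-q_j$. By (a), the partial sums of $q_{kj}-q_j$ are nonnegative just before and at the end of each group of tied schools. Within a group they form a concave sequence, so they are nonnegative everywhere. Summation by parts finishes the proof. \qed

\subsection{Construction of economies}

Our constructions use zero valuations. We say that a type \emph{accepts} a school if its valuation for that school is positive. The next lemma converts these constructions into economies with strictly positive valuations.

\begin{lemma}\label{lem:zero}
Consider nonnegative unit-sum valuations such that no school is accepted by all types. Replace each zero by $\eta>0$ and renormalize. For all sufficiently small $\eta$ and every partition, the two economies have the same equilibria, and in these equilibria students apply only to schools they accepted originally. The perturbation preserves the match rate and changes social welfare by a factor of at most $1+n\eta$.
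\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:zero}.}
Let $p$ be the smallest prior and $v$ the smallest positive valuation, and take $\eta<vp^n/n$. If the blocks before $k$ use only accepted schools, their flows are at most $1-p$, so $\alpha_{kj}\ge p^n/n$ for all $j$. In both economies, every accepted school is then strictly better in block $k$ than every other school. Induction on $k$ shows that equilibria of either economy use only accepted schools. On those schools, a type's valuations in the two economies differ by a common factor of at most $1+n\eta$. The claims follow. \qed

\medskip
A \emph{tier} is a set of schools. We say that a \emph{class} of students accepts certain tiers if each of its students independently draws one school uniformly from each of these tiers, and accepts only the drawn school within the tier. Each outcome of the draws is a type. By Lemma~\ref{lem:zero}, every equilibrium satisfies
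\begin{equation}\label{eq:cap}
q_{kj}\le\frac{\text{total prior of the classes accepting tier }S}{|S|}\qquad\text{for all }k\text{ and all }j\in S .
\end{equation}
Any unused prior is given to a \emph{sink type}, which accepts only a \emph{sink school} that no other type accepts. This ensures the hypothesis of Lemma~\ref{lem:zero}, and adds at most $1$ to each of $\MN$ and $\SW$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:point}}\label{app:point}

For $\sigma\ge0$, call a nonnegative vector $z$ \emph{$\sigma$-spread} if
\[
\sum_{j\in A}z_j\le\frac{|A|}{|A|+\sigma}\qquad\text{for every nonempty }A\subseteq[n].
\]
Writing $(u)_+=\max\{u,0\}$, define vectors $x_k$ and $y_k$ by
\[
x_{kj}=\frac{(\beta_{kj}/\alpha_j-1)_+}{n-1},\qquad y_{kj}=\frac{(\rho_{kj}-1)_+}{n-1}.
\]
By~\eqref{eq:basic}, we have $y_{kj}\le x_{kj}\le q_j$. In particular, $x_1$ is $0$-spread.

Fix a block $k$, let $h=(b_k-1)/2$, and index the schools as in Lemma~\ref{lem:order}(b). Then $y_{kj}$ is nonincreasing in $j$. Since $(cu-1)_+\le c(u-1)_+$ for $c\in[0,1]$, Lemma~\ref{lem:f}(b) and~\eqref{eq:basic} give
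\begin{equation}\label{eq:xy}
x_{kj}\ge y_{kj}(1+hq_{kj}),\qquad x_{k+1,j}\le y_{kj}(1-q_{kj}).
\end{equation}
Let $Y_i=\sum_{j\le i}y_{kj}$, with $Y_0=0$ and $Y_{n+1}=Y_n$.

\paragraph{Step 1: If $x_k$ is $\sigma$-spread, then $y_k$ is $(\sigma+h)$-spread.}
It suffices to bound each $Y_i$. Let $\bar y=Y_i/i$, which we may assume is positive. For integers $s\ge0$, put $E_s=\sum_{j\le i}y_{kj}^s\,x_{kj}$, with $0^0=1$. Then
\[
E_s\ \overset{\text{(i)}}{\ge}\ \sum_{j\le i}y_{kj}^{s+1}+h\sum_{j\le i}y_{kj}^{s+1}q_{kj}
\ \overset{\text{(ii)}}{\ge}\ i\bar y^{\,s+1}+h\sum_{j\le i}y_{kj}^{s+1}q_j
\ \overset{\text{(iii)}}{\ge}\ i\bar y^{\,s+1}+hE_{s+1}.
\]
Here (i) uses~\eqref{eq:xy}, (ii) uses Jensen's inequality and Lemma~\ref{lem:order}(b), and (iii) uses $q_j\ge x_{kj}$. Iterating gives
\[
\frac{i}{i+\sigma}\ge E_0\ge i\bar y\sum_{s\ge0}(h\bar y)^s .
\]
Hence $h\bar y<1$ and $\bar y/(1-h\bar y)\le1/(i+\sigma)$. This rearranges to $\bar y\le1/(i+\sigma+h)$.

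\paragraph{Step 2: If $y_k$ is $\sigma$-spread, then $x_{k+1}$ is $(\sigma+1)$-spread.}
Take a set $A$ of size $a\ge1$. Let $i\in\{0,\dots,a\}$ be the largest integer with $[i]\subseteq A$, and let $d=a+1-i$. Put $\bar y=Y_i/i$, or $\bar y=0$ if $i=0$. By~\eqref{eq:xy}, Lemma~\ref{lem:order}(b) and $q_j\ge y_{kj}$,
\[
\sum_{j\le i}x_{k+1,j}\le Y_i-\sum_{j\le i}y_{kj}q_{kj}\le Y_i-\sum_{j\le i}y_{kj}^2\le Y_i-i\bar y^2 .
\]
The other $d-1$ elements of $A$ have index at least $i+2$. Since $y_{kj}$ is nonincreasing, they contribute at most $\sum_{j=i+2}^{a+1}y_{kj}\le\frac{d-1}{d}(Y_{a+1}-Y_i)$. Adding the two bounds,
\[
\sum_{j\in A}x_{k+1,j}\le\frac{d-1}{d}\,Y_{a+1}+\frac id\,\bar y(1-d\bar y).
\]
Since $y_k$ is $\sigma$-spread, $Y_{a+1}\le(a+1)/(a+1+\sigma)$. For $i\ge1$ we also have $\bar y\le1/(i+\sigma)$, so
\[
\bar y(1-d\bar y)\le\frac{\bar y}{1+d\bar y}\le\frac1{i+\sigma+d}=\frac1{a+1+\sigma}.
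\]
Therefore
\[
\sum_{j\in A}x_{k+1,j}\le\frac{(d-1)(a+1)+i}{d\,(a+1+\sigma)}=\frac{a}{a+\sigma+1}.
\]

\paragraph{Step 3: Combining the blocks.}
Starting from $x_1$ and alternating the two steps, we find that $y_k$ is $\sigma_k$-spread with
\[
\sigma_k=\sum_{l\le k}\frac{b_l-1}{2}+(k-1)=\frac{N_k+k}{2}-1 .
\]
Taking $A=\{j\}$ gives $y_{kj}\le2/(N_k+k)$, which is the claimed bound on $\rho_{kj}$. Finally, $u_{tk}=\max_jv_{tj}\alpha_j\rho_{kj}\le u_t\max_j\rho_{kj}$. \qed

\subsection{Proof of Theorem~\ref{thm:MR}}\label{app:MR}

Under the revealed lottery, blocks are indexed by lottery numbers $r$, and $\alpha_{rj}=\beta_{rj}$.

\subsubsection{Proof of part (a)}

Define
\[
Q_j=\sum_{r=1}^n\sin(r/n)\,\rho_{rj}\,(q_{rj}-q_j).
\]
Applying Lemma~\ref{lem:order}(b) with $w_j=\rho_{rj}$ for each $r$ gives $\sum_jQ_j\ge0$. Let $c=1-\cos1<1/2$. We show that
\begin{equation}\label{eq:Q}
Q_j\le X_j-cH_j\qquad\text{for every school }j .
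\end{equation}
Summing~\eqref{eq:Q} over $j$ then yields $\MN^{(\rR)}\ge c\,\MN^{(\rH)}$.

\paragraph{Step 1: Writing $Q_j$ in terms of the first applicant.}
Let $T$ be the smallest lottery number of an applicant to school $j$, with $T=\infty$ if there is none. For $r\le n$, we have $\mathbb P(T\ge r)=\alpha_{rj}$ and $\mathbb P(T=r)=\alpha_{rj}q_{rj}$. Hence
\[
\alpha_jQ_j=\mathbb E\Big[\mathbf 1\{T\le n\}\sin(T/n)-q_j\sum_{r\le\min\{T,n\}}\sin(r/n)\Big].
\]
The sine is increasing on $[0,1]$, so $\sum_{r\le s}\sin(r/n)\ge n(1-\cos(s/n))$ for $s\le n$. When $T\le n$, the expression in brackets is thus at most
\[
\sin(T/n)+\lambda_j\cos(T/n)-\lambda_j\le\sqrt{1+\lambda_j^2}-\lambda_j .
\]
When $T=\infty$, it is at most $-c\lambda_j$. Since $\mathbb P(T\le n)=X_j$,
\begin{equation}\label{eq:Q2}
Q_j\le X_j\,\frac{\sqrt{1+\lambda_j^2}-\lambda_j}{\alpha_j}-c\,(1-X_j)\,\frac{\lambda_j}{\alpha_j}.
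\end{equation}

\paragraph{Step 2: Bounding the coefficients.}
If $\lambda_j=0$, then~\eqref{eq:Q2} is already~\eqref{eq:Q}. For $\lambda=\lambda_j>0$, the inequality $\sinh\lambda\ge\lambda$ gives $\lambda\coth\lambda\le\sqrt{1+\lambda^2}$. Together with $1-H_j\le e^{-\lambda}$, this yields
\[
\sqrt{1+\lambda^2}-\lambda
=\frac1{\lambda+\sqrt{1+\lambda^2}}
\le\frac1{\lambda+\lambda\coth\lambda}
=\frac{1-e^{-2\lambda}}{2\lambda}
\le\frac{1-(1-H_j)^2}{2\lambda}
=\alpha_j\Big(1-\frac{H_j}2\Big).
\]
Using also $c<1/2$ and $\lambda_j/\alpha_j\ge H_j$ in~\eqref{eq:Q2}, we get
\[
Q_j\le X_j(1-cH_j)-c(1-X_j)H_j=X_j-cH_j ,
\]
which is~\eqref{eq:Q}. \qed

\subsubsection{Proof of part (b)}

Let $n$ be large and $M=\lfloor\sqrt n\rfloor$. Use a sink together with three tiers and three classes:
\begin{center}
\begin{tabular}{c|c|c|c}
$i$ & size of tier $i$ & prior of class $i$ & $\theta_i=$ prior/size\\\hline
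1 & $M$ & $25M/n$ & $25/n$\\
2 & $4M$ & $14M/n$ & $3.5/n$\\
3 & $\lfloor n/2\rfloor$ & $10M/n$ & $o(1/n)$
\end{tabular}
\end{center}
Nobody accepts the remaining schools. Let $a_i=f_n(\theta_i)$. Then $a_1<a_2<a_3$, and $(a_1,a_2,a_3)\to(e^{-\ell_1},e^{-\ell_2},1)$, where
\[
\ell_1=\ln\frac{25}{1-e^{-25}}=3.2188\ldots,\qquad \ell_2=\ln\frac{3.5}{1-e^{-3.5}}=1.2834\ldots.
\]
Class $i$ accepts tiers $1,\dots,i$, and values its school in tier $l$ in proportion to $1/a_l$.

\paragraph{Hidden lottery.}
If each class $i$ applies in tier $i$, the admission probabilities are $a_1,a_2,a_3$, and every student is indifferent among the schools they accept. This is an equilibrium, and
\[
\MN^{(\rH)}/M\to(1-e^{-25})+4(1-e^{-3.5})+10>14.879 .
\]

\paragraph{Revealed lottery.}
Consider any equilibrium. By~\eqref{eq:cap}, the flows to a school in tiers 1, 2 and 3 are at most $49/n$, $6/n$ and $\theta_3$, respectively. Let $r_1$ and then $r_2$ be the largest integers with
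\[
(1-49/n)^{r_1}>a_1/a_2,\qquad(1-6/n)^{r_2-r_1}>a_2/a_3 .
\]
Up to lottery number $r_1$, all three classes strictly prefer tier 1, so tier 2 receives no applications. Up to lottery number $r_2$, admission probabilities in tier 2 therefore exceed $a_2/a_3$, so tier 3 receives no applications. We have
\[
r_2/n\to t_*:=(\ell_1-\ell_2)/49+\ell_2/6=0.2534\ldots.
\]
Thus tier 3 contributes at most $(n-r_2)\cdot10M/n\le7.47M$ expected matches for large $n$.

Now fix a school $j$ in tier 2. Let $s$ be the last lottery number after $r_2$ at which class 3 applies to $j$ with positive probability, or $s=r_2$ if there is none. In both cases $\alpha_{sj}\ge(1-o(1))a_2$. In the first case this holds because the applicant weakly prefers $j$ to a tier-3 school, whose admission probability is at least $1-n\theta_3$. In the second case it was shown above. The flow to $j$ is at most $6/n$ at number $s$, and at most $3.5/n$ afterwards, when only class 2 can apply. So $j$ stays empty with probability at least
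\[
(1-o(1))\exp\big(-\ell_2-3.5(1-t_*)\big)=(1-o(1))\cdot0.0203\ldots.
\]
For large $n$ we conclude that $\MN^{(\rR)}\le1+M+0.98\cdot4M+7.47M=1+12.39M$. Since $14.879/12.39>1.2$, part (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:SW} and Theorem~\ref{thm:partial}(a)}\label{app:SW}

\subsubsection{Proof of the upper bounds}

Since $\SW^{(\rH)}=n\sum_tp_tu_t$, Theorem~\ref{thm:point} gives
\[
\frac{\SW^{(\rP)}}{\SW^{(\rH)}}\le\sum_k\frac{b_k}{n}\Big(1+\frac{2(n-1)}{N_k+k}\Big)\le1+\sum_k\frac{2b_k}{N_k+k}.
\]
For the revealed lottery, the last sum is $\sum_{r\le n}1/r\le\ln n+1$. For any partition it is at most $2K$, and also at most $\sum_{r\le n}2/(r+1)\le2\ln(n+1)$. \qed

\subsubsection{Proof of the lower bounds}

We prove both bounds together, taking $\kappa=1$ for the revealed lottery and $\kappa=2$ for partial information. Throughout, $n$ is sufficiently large.

\paragraph{Step 1: Choosing the parameters.}
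Set
\[
\delta=\frac{\ln\ln n}{\sqrt{\ln n}}\le\frac17,\qquad
D=\Big\lceil\frac2\delta\ln\frac1\delta\Big\rceil,\qquad
\Gamma=\Big\lceil\frac2\delta\ln n\Big\rceil,\qquad
\mu_i=\frac{\delta^i}{16\Gamma}.
\]
Let
\[
N_1=\Big\lceil\frac{\Gamma(D+2)}{\delta\mu_{D+2}}\Big\rceil,\qquad N_k=\lceil(1+\delta)N_{k-1}\rceil\quad(2\le k\le F),
\]
where $F$ is the last index for which this recursion gives $N_F\le n/20$. \emph{Phase} $k$ consists of the $b_k=N_k-N_{k-1}$ lottery numbers in $(N_{k-1},N_k]$. For $\kappa=2$, the blocks are the $F$ phases followed by one block of all remaining numbers. For $\kappa=1$, the blocks are singletons, and in this proof $N_k$ and $b_k$ still refer to phases.

Since $N_1\ge1/\delta$ and $\ln(1+\delta)\ge\delta/2$, we have
\begin{equation}\label{eq:par}
b_k\le2\delta N_{k-1}\ \ (k\ge2),\qquad N_g\le\delta N_{g+D},\qquad F\le\Gamma,\qquad N_F\ge n/40 .
\end{equation}
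Also $D=O(\sqrt{\ln n})$, so
\begin{equation}\label{eq:start}
\ln N_{D+1}\le\ln N_1+2\delta D=O\big(\sqrt{\ln n}\,\ln\ln n\big).
\end{equation}
In particular $F>D$.

\paragraph{Step 2: Constructing the economy.}
For each $g\in[F-D]$, cascade $g$ has tiers $(g,0),\dots,(g,D+1)$. Define
\[
\tau_{g0}=4N_g,\qquad \tau_{gi}=8N_g+\frac{1+7\delta}{\kappa}N_{g+i-1}\quad(1\le i\le D+1).
\]
Then $4N_1\le\tau_{gi}\le n/2$. Since $f_n$ decreases from $1$ to $1/n$, there is a unique $\theta_{gi}$ with $f_n(\theta_{gi})=\tau_{gi}/n$. The bounds $1/(1+nq)\le f_n(q)\le1/(nq)$ give
\[
1/n\le\theta_{gi}\le1/\tau_{gi}\le\mu_{D+2}.
\]
Tier $(g,i)$ has $\lceil\mu_i/\theta_{gi}\rceil$ schools. Its \emph{mass} $M_{gi}=\theta_{gi}\lceil\mu_i/\theta_{gi}\rceil$ lies in $[\mu_i,2\mu_i]$. The masses sum to at most $2\Gamma\sum_i\mu_i\le1/4$, so the tiers contain at most $n/4$ schools. Besides the sink school, more than $n/2$ schools remain, and we call them \emph{spare}. Apart from the sink type, the students are as follows.
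\begin{itemize}
\item \emph{Ordinary class} $(g,i)$ has prior $M_{gi}$, except that class $(1,0)$ has prior $M_{10}-\mu_{D+2}$. It accepts tiers $(g,0),\dots,(g,i)$, and values its school in tier $(g,l)$ at $2/\tau_{gl}$. These values sum to less than $1$. The remainder is split equally among all spare schools, each of which gets less than $2/n$.
\item The \emph{special class} has prior $\mu_{D+2}$. It accepts every tier, and values its school in tier $(g,l)$ at $c/\tau_{gl}$, where $c$ normalizes the sum to $1$.
\end{itemize}
We have $1/c\le\Gamma(D+2)/N_1\le\delta\mu_{D+2}$. Hence $W:=c\mu_{D+2}\ge1/\delta$.

\paragraph{Step 3: Computing the welfare under the hidden lottery.}
Let class $(g,i)$ apply in tier $(g,i)$, and let the special class apply in tier $(1,0)$. Each school in tier $(g,i)$ then has flow $\theta_{gi}$ and admission probability $\tau_{gi}/n$. An ordinary student gets $2/n$ from each tier school they accept, and less from a spare school. A special student gets $c/n$ from each school they accept. This is therefore an equilibrium. Adding the special, ordinary and sink contributions,
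\begin{equation}\label{eq:swh}
\SW^{(\rH)}\le W+\tfrac12+1\le(1+2\delta)W .
\end{equation}

\paragraph{Step 4: Showing that later tiers stay empty.}
Consider any equilibrium under the policy corresponding to $\kappa$. We claim that, for every cascade $g$ and every $1\le i\le D+1$,
\begin{equation}\label{eq:claim}
\text{no student with lottery number at most $N_{g+i-1}$ applies in tier $(g,i)$.}
\end{equation}
For $0\le i\le D+1$, the classes accepting tier $(g,i)$ have total prior at most $M_{gi}+2\sum_{l>i}\mu_l\le(1+3\delta)M_{gi}$. By~\eqref{eq:cap}, every flow to a school in that tier is at most $(1+3\delta)/\tau_{gi}$.

Any student who accepts tier $(g,i)$ with $i\ge1$ also accepts tier $(g,i-1)$, with valuations proportional to $1/\tau_{gi}$ and $1/\tau_{g,i-1}$. To prove~\eqref{eq:claim}, it is thus enough to show that all admission probabilities in tier $(g,i-1)$ exceed $\tau_{g,i-1}/\tau_{gi}$ through phase $g+i-1$. We use induction on $i$.

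For $i=1$, a union bound over the first $N_g$ students shows that these admission probabilities are at least
\[
1-N_g\,\frac{1+3\delta}{4N_g}>\frac12>\frac{\tau_{g0}}{\tau_{g1}} .
\]
Suppose~\eqref{eq:claim} holds for some $i\le D$. Put $k=g+i$ and $x=b_k/(\kappa\tau_{gi})$. Admission probabilities in tier $(g,i)$ equal $1$ before phase $k$. During phase $k$ they are at least $1-(1+3\delta)x$. This follows from a union bound if $\kappa=1$, and from $f_b(q)\ge1-bq/2$ if $\kappa=2$. By the definition of $\tau$ and~\eqref{eq:par},
\[
\frac{\tau_{g,i+1}}{\tau_{gi}}=1+(1+7\delta)x,\qquad (1+7\delta)x\le\frac{b_k}{N_{k-1}}\le2\delta .
\]
Consequently,
\[
\big(1-(1+3\delta)x\big)\frac{\tau_{g,i+1}}{\tau_{gi}}
=1+4\delta x-(1+3\delta)(1+7\delta)x^2
\ge1+2\delta x(1-3\delta)>1 .
\]
This proves~\eqref{eq:claim} for $i+1$.

\paragraph{Step 5: Computing the welfare with information.}
Consider a special student in a phase $k$ with $D<k\le F$, and let $g=k-D$. By~\eqref{eq:claim}, their school in tier $(g,D+1)$ has admission probability $1$. By~\eqref{eq:par}, $\tau_{g,D+1}\le(1+23\delta)N_k/\kappa$. Their equilibrium utility is therefore at least $\kappa c/((1+23\delta)N_k)$. Counting only these students, the social welfare is at least
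\[
\frac{\kappa W}{1+23\delta}\sum_{k=D+1}^F\frac{b_k}{N_k}
\ \ge\ \frac{\kappa W}{(1+23\delta)(1+2\delta)}\,\ln\frac{N_F}{N_D},
\]
where we used $N_k\le(1+2\delta)N_{k-1}$ and $b_k/N_{k-1}\ge\ln(N_k/N_{k-1})$. By~\eqref{eq:par}, \eqref{eq:start} and~\eqref{eq:swh}, the ratio to $\SW^{(\rH)}$ is at least
\[
\kappa\,(1-O(\delta))\Big(\ln n-O\big(\sqrt{\ln n}\,\ln\ln n\big)\Big)=\kappa\ln n-O\big(\sqrt{\ln n}\,\ln\ln n\big).
\]
Lemma~\ref{lem:zero} transfers this bound to strictly positive valuations. \qed

\subsection{Proof of Theorem~\ref{thm:partial}(b)}\label{app:PMR}

\subsubsection{Proof of the lower bound}

Let $m=\lfloor\sqrt n\rfloor$, and index both schools and types by $0,\dots,n-1$. Type $0$ has prior $1-m/n$, and every other type has prior $p=m/(n(n-1))$. Put
\[
a_0=f_n(1-m/n)\le\frac1{n-m},\qquad a=f_n(p)\ge\frac1{1+m/n}.
\]
Type $0$ accepts only school $0$, and type $1$ accepts only school $1$. Each type $i\ge2$ accepts schools $0$ and $i$, with valuations proportional to $1/a_0$ and $1/a$. No school is accepted by all types, so Lemma~\ref{lem:zero} applies.

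\paragraph{Hidden lottery.}
If every type $i$ applies to school $i$, all students are indifferent among the schools they accept. This is an equilibrium, and $\MN^{(\rH)}\ge(n-1)npa=ma\ge m-1$.

\paragraph{Partial information lottery.}
Use two blocks of sizes $n-2m$ and $2m$. In the first block, school $0$ has admission probability at least $1/(n-2m)$. Since
\[
\frac1{a_0(n-2m)}\ge\frac{n-m}{n-2m}>1+\frac mn\ge\frac1a,
\]
every type $i\ge2$ in that block applies to school $0$. Schools $2,\dots,n-1$ thus receive at most $2m\cdot m/n\le2$ applications in expectation. Hence $\MN^{(\rP)}\le4$, and the ratio is at least $(m-1)/4\ge(\sqrt n-2)/4$. \qed

\subsubsection{Proof of the upper bound}

Write $m=\MN^{(\rH)}$ and $X=\MN^{(\rP)}\ge1$. We may assume $m>6X$. Let $J_k=\{j:\rho_{kj}\ge1\}$ and $B=\bigcap_kJ_k$. If $j\notin B$, then for some $k$, \eqref{eq:basic} and Lemma~\ref{lem:f}(b) give
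\[
1-X_j\le\alpha_{kj}<\alpha_j\le1-H_j/4 .
\]
So $H_j<4X_j$ for such $j$, and
\begin{equation}\label{eq:B}
\sum_{j\in B}H_j\ge m-4X .
\end{equation}
Let $X_{kj}=\beta_{kj}-\beta_{k+1,j}=b_kq_{kj}\alpha_{kj}$ be the probability that block $k$ fills school $j$. By Lemma~\ref{lem:order}(a) and the definition of $J_k$,
\begin{equation}\label{eq:block}
\frac{b_k}{n}\sum_{j\in J_k}\lambda_j\le b_k\sum_{j\in J_k}q_{kj}\le\sum_{j\in J_k}\frac{X_{kj}}{\alpha_j}.
\end{equation}

\paragraph{Step 1: No block is too long.}
Substitute $X_{kj}\le X_j$ and $1/\alpha_j\le1+\lambda_j$ into~\eqref{eq:block}. Since $\sum_j\lambda_j=n$, this gives
\[
\sum_{j\in J_k}\lambda_j(1-X_j)\le X+n-b_k .
\]
Each term on the left is nonnegative and at least $H_j-X_j$. By~\eqref{eq:B}, the left side is at least $m-5X$. Therefore
\begin{equation}\label{eq:long}
n-b_k\ge m-6X\qquad\text{for every }k .
\end{equation}

\paragraph{Step 2: Every block boundary is near an end.}
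Fix $1\le k<K$ and sum~\eqref{eq:block} over the blocks after $k$. By~\eqref{eq:B},
\[
\frac{n-N_k}{n}(m-4X)\le\sum_j\frac{\beta_{k+1,j}-\beta_{K+1,j}}{\alpha_j}
\le\sum_j\frac{\beta_{k+1,j}}{\alpha_j}X_j\le\frac{3n}{N_k}X .
\]
The last inequality uses $\beta_{k+1,j}\le\alpha_{kj}$ and Theorem~\ref{thm:point}. Thus $N_k(n-N_k)\le3n^2X/(m-4X)$, and this holds trivially for $k=0$ and $k=K$ as well.

\paragraph{Step 3: Combining the two bounds.}
Choose $k$ with $N_{k-1}<n/2\le N_k$. By Step 2, both $N_{k-1}$ and $n-N_k$ are at most $6nX/(m-4X)$. Their sum is $n-b_k$, so~\eqref{eq:long} gives
\[
(m-6X)^2\le12nX\le12nX^2 .
\]
Hence $m/X\le\sqrt{12n}+6$. \qed

\end{document}
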